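# Exponential lower bounds for primal–dual regularized interior-point methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Interior-point solvers often add proximal terms with weights $\rho$ and $\delta$ to their Newton systems. We show that this destroys polynomial complexity unless $\rho$ vanishes essentially as fast as the duality measure $\mu$. For each $p\in[0,1)$ we construct linear programs with $n$ variables, $O(n)$-bit coefficients and a well-conditioned constraint matrix, on which methods with $\mu^p\le\rho\le1$ and $\delta\le1$ need $2^{\Omega(n)}$ iterations from a specified central point. The methods must use one steplength in $(0,1]$ for all variables, take averages of past iterates as proximal centers, and limit the growth of the duality gap. They are otherwise arbitrary. The fixed-regularization algorithm of Friedlander and Orban is slower still. On problems with two variables it can need doubly exponentially many iterations in the input size, and its steplengths need not be bounded away from zero. For a safeguarded version of that algorithm we determine the worst-case rate up to a constant in the exponent.

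**Mathematics Subject Classification** 90C05 · 90C20 · 90C51 · 90C60

## 1 Introduction

Our subject is the cost of solving a convex quadratic program (QP) and its dual,

$$\underset{x}{\text{minimize}}\quad c^Tx+\tfrac12x^TQx\quad\text{subject to}\quad Ax=b,\ x\ge0,\tag{P}$$

$$\underset{x,y,z}{\text{maximize}}\quad b^Ty-\tfrac12x^TQx\quad\text{subject to}\quad -Qx+A^Ty+z=c,\ z\ge0,\tag{D}$$

by an interior-point method that obtains its directions from the matrix

$$\begin{bmatrix}-(Q+X^{-1}Z+\rho I)&A^T\\A&\delta I\end{bmatrix}.\tag{1.1}$$

Here $A\in\mathbb R^{m\times n}$ and $Q$ is symmetric positive semidefinite. Linear programs (LPs) have $Q=0$. Positive values of $\rho$ and $\delta$ allow (1.1) to be factored in any pivot order, whatever the rank of $A$.

Friedlander and Orban [8] derive (1.1) from a proximal subproblem centered at the current iterate, and take one Newton step per subproblem. They call the regularization *exact* because it does not displace the solution. Their analysis gives no rate. Its conclusions about optimality rest on assumptions about the iterates, chiefly that the steplengths stay bounded away from zero.

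There is good reason to expect fast convergence. Unregularized path following takes polynomial time, and the proximal-point method converges linearly on every solvable QP. If $\rho$ and $\delta$ tend to zero like a power of $\mu=x^Tz/n$, the proximal-point method is even superlinear. We show that the combination can lose all of these properties. Our results, all in exact arithmetic, are as follows.

1. *Polynomial complexity requires $\rho\le\mu\,\mathrm{polylog}(1/\mu)$.* Within the broad class of Definition 2.1, with $\rho,\delta\le1$, any larger monotone floor on $\rho$ gives superpolynomial complexity on LPs. The floor $\mu^p$ with $p<1$ forces $2^{\Omega(n)}$ iterations (Corollary 4.3).
2. *The price of $\rho\approx\Lambda\mu$ is $\sqrt\Lambda$.* This is tight up to logarithmic factors for methods that never increase $\rho$ and reduce $\mu$ in proportion to the steplength (Theorem 4.2 and Proposition 4.4).
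3. *With fixed regularization, the conditioning enters the exponent.* Let $\kappa$ be the error-bound constant of the problem, in the norm defined by $\rho$ and $\delta$. For large $\kappa$, Algorithm 5.1 of [8] may need $\varepsilon^{-\Omega(\kappa^2)}$ iterations to reduce the error by a factor $\varepsilon\le1/4$ (Theorem 5.4). With one added linesearch test, this lower bound persists and is tight up to the constant in the exponent, while for small $\kappa$ the dependence on $\varepsilon$ is logarithmic (Theorem 5.2).
4. *The steplength assumption of [8] can fail.* On a strongly convex QP with two variables, the first $k$ steplengths of that algorithm sum to $O(\log k)$. On QPs and LPs with two variables, the iteration count can be doubly exponential in the input size (Sect. 5.4).

The first result comes from a dichotomy. While $\mu$ is large, the proximal term prevents a long step. Once $\mu$ is small, the step must follow the boundary of a polytope with exponentially many corners. If $\rho/\mu$ is large, every value of $\mu$ falls in one of these two regimes.

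### Notation

We write $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, $e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. The letters $C$ and $c_0$ denote positive constants that may change between occurrences. These and the constants in $O(\cdot)$ are absolute in Sect. 4 unless noted. In Sect. 5 they depend only on the linesearch and centering parameters.

## 2 Regularized interior-point methods

Put $w=(x,y)$, and define

$$r(w,z)=\begin{bmatrix}r^D\\r^P\end{bmatrix}=\begin{bmatrix}z-c-Qx+A^Ty\\b-Ax\end{bmatrix},\qquad M=\begin{bmatrix}Q&-A^T\\A&0\end{bmatrix}.$$

Two residuals differ by $r-r'=(z-z',0)-M(w-w')$, and $w^TMw\ge0$. Hence

$$(w-w')^T(r-r')\le x^Tz+x'^Tz'\qquad\text{whenever } x,z,x',z'\ge0.\tag{2.1}$$

**Definition 2.1** A *regularized method* generates points $(w_{k+1},z_{k+1})=(w_k,z_k)+\alpha_k(\Delta w,\Delta z)$, with $\alpha_k\in(0,1]$ and $(x_k,z_k)\ge0$, that satisfy

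$$(M+R_k)\Delta w-(\Delta z,0)=r_k-R_k(w_k-\zeta_k),\tag{2.2}$$

$$(x_k+\alpha\Delta x)^T(z_k+\alpha\Delta z)\le2n\min\{\mu_k,\mu_0\}\qquad(0\le\alpha\le\alpha_k).\tag{2.3}$$

Here $R_k=\operatorname{diag}(\rho_kI,\delta_kI)$ with $\rho_k,\delta_k\ge0$. The two blocks of the center $\zeta_k$ are convex combinations of $x_0,\dots,x_k$ and of $y_0,\dots,y_k$, respectively. Put $T_k=\sum_{j<k}\alpha_j$. The method is *steady*, with constant $\theta\in(0,1]$, if $\rho_k$ is nonincreasing and $\mu_k\le2\mu_0\exp(-\theta T_k)$.

Equation (2.2) is the linear part of the Newton system for the proximal subproblem centered at $\zeta_k$; see [8, (4.3)]. We impose no neighborhood, and we leave the complementarity equation free. Its usual form is

$$Z_k\Delta x+X_k\Delta z=\sigma_k\mu_ke-X_kz_k,\qquad\sigma_k\in[0,1].\tag{2.4}$$

With this choice the gap along the step is $(1-\alpha(1-\sigma_k))n\mu_k+\alpha^2\Delta x^T\Delta z$. This function is either convex or bounded by its linear part, so (2.3) holds whenever $\{\mu_k\}$ is nonincreasing. In particular, Algorithm 4.1 of [8] and its specializations in [8, Sect. 5] are steady regularized methods.

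We record three identities and inequalities. First, (2.2) gives

$$r_{k+1}=(1-\alpha_k)r_k+R_k\big(w_{k+1}-(1-\alpha_k)w_k-\alpha_k\zeta_k\big).\tag{2.5}$$

Second, if $\zeta_k=w_k$ and $\rho_k=\delta_k>0$, the inner product of (2.2) with $\Delta w$ gives

$$\Delta x^T\Delta z\ge\rho_k\|\Delta w\|^2-\Delta w^Tr_k\ge-\|r_k\|^2/(4\rho_k).\tag{2.6}$$

Third, for $(x,z)>0$, expanding the squares and using the arithmetic–geometric mean inequality gives

$$\sum_i|\Delta x_i\Delta z_i|\le\frac12\sum_i\frac{(z_i\Delta x_i+x_i\Delta z_i)^2}{x_iz_i}-\Delta x^T\Delta z.\tag{2.7}$$

## 3 Related work

### 3.1 Proximal interior-point methods

The matrix (1.1) is used by Altman and Gondzio [2], and the subproblems behind it are those of Rockafellar's proximal method of multipliers [15]. Pougkakiotis and Gondzio [13] prove an $O(n^4\log(1/\varepsilon))$ iteration bound, under bounds on the data and on a solution, for a method with $\rho_k=\delta_k=\mu_k$. Cummins et al. [6] use the same coupling in a homogeneous embedding. Corollary 4.3 shows that, within Definition 2.1, this coupling cannot be relaxed by more than logarithmic factors.

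Cipolla and Gondzio [5] keep the parameters fixed and solve each subproblem to increasing accuracy. They obtain linear convergence of the outer iteration from the theory of Luque [10], and observe that late subproblems typically need one or two Newton steps. Theorem 5.4 shows that the linear rate can be lost when only one step is taken.

### 3.2 Lower bounds and stalling

Allamigeon et al. [1] show that unregularized log-barrier methods can take exponentially many iterations in the dimension. Their coefficients have exponentially many bits, as they must, since those methods take polynomial time. Our instances have polynomial size. Wächter and Biegler [16] exhibit stalling of linesearch interior-point methods on a nonconvex problem. Section 5.3 quantifies a related effect on convex problems.

### 3.3 Sources of the tools

Exponentially long parametric LP paths go back to Murty [12], and compact lifted approximations of curved sets to Ben-Tal and Nemirovski [4]. Our polytope encodes Yarotsky's approximation of $t^2$ by iterated tent maps [18], which Beach et al. [3] use in optimization models. Proposition 4.4 is a standard short-step argument on a proximal central path; see Monteiro et al. [11] for closely related path following. We include it to show that our lower bound has the right exponent.

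## 4 Vanishing regularization

### 4.1 A family of linear programs

Let $d$ be a large integer, and put $N=2^d$ and $n=3d+2$. Consider nonnegative numbers $t,\bar t$ and $g_j,u_j,\bar u_j$ ($1\le j\le d$) subject to

$$t+\bar t=1,\qquad g_j+u_j=2g_{j-1},\qquad g_j+\bar u_j=2-2g_{j-1},\tag{4.1}$$

where $g_0$ stands for $t$. Let $f=t-\sum_{j=1}^d4^{-j}g_j$. With $\psi(g)=g(1-g)$ we have $4\psi(g)=g'+\psi(g')+(2g-g')(2-2g-g')$. Telescoping gives the identity

$$f=t^2+N^{-2}\psi(g_d)+\sum_{j=1}^d4^{-j}(2g_{j-1}-g_j)(2-2g_{j-1}-g_j),\tag{4.2}$$

valid for all real $t,g_1,\dots,g_d$. Thus $f\ge t^2$ on the polytope (4.1). For each $t\in[0,1]$, the *tent point* defined by $g_j=\min\{2g_{j-1},2-2g_{j-1}\}$ is feasible and has $f\le t^2+N^{-2}$. The minimum of $f$ is $0$ and is attained only at $t=0$.

Fix $0<\omega\le1/n$. We let $\mathrm{LP}(d,\omega)$ be the problem of minimizing $\omega^2f$ in the variables

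$$x=(t,\ \bar t,\ \omega g,\ \omega u,\ \omega\bar u),$$

with every equation in (4.1) except the first multiplied by $\omega$. We call the first equation row $0$, and the last $3d$ variables *light*.

The matrix $A$ is equilibrated: the largest magnitude in each row and column is $1$ or $2$. It contains an identity submatrix, and $\|A\|_1\|A\|_\infty\le24$. Its singular values therefore lie in $[1,5]$.

We start from any primal–dual feasible point with

$$|t-\tfrac12|\le\tfrac1{16}\qquad\text{and}\qquad\mu_0\le32\omega^2.\tag{4.3}$$

The central point with $\mu_0=32\omega^2$ qualifies. To see this, let $\Phi$ be the logarithmic barrier. By symmetry the analytic center has $t=\frac12$, and so $f\le\frac12$ there. The central point minimizes $f/32+\Phi$, so it satisfies $\Phi-\min\Phi\le1/64$. The second derivative of $-\log t-\log(1-t)$ is at least $8$, so $\Phi-\min\Phi\ge4(t-\frac12)^2$. This gives (4.3). From that point, an unregularized short-step method reduces the gap by a factor $\varepsilon$ in $O(\sqrt n\log(1/\varepsilon))$ iterations [17].

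For the analysis we return to the units of (4.1), with objective $f$, and call these *normalized units*. They are obtained as follows.

- The components of $z$ and $r^D$ for $t$ and $\bar t$, and the multiplier of row $0$, are divided by $\omega^2$.
- The light components of $x$, $z$ and $r^D$, and the multipliers and residuals of the other rows, are divided by $\omega$.

The normalized gap is $G=n\mu/\omega^2$. Recursion (2.5) continues to hold componentwise, with the following diagonal entries in place of those of $R_k$:

$$\rho_k/\omega^2\ \text{ for } t,\bar t;\qquad\rho_k\ \text{ for light variables};\qquad\delta_k\omega^2\ \text{ for row }0;\qquad\delta_k\ \text{ for other rows}.\tag{4.4}$$

Put $h=1/(nN^2)$, and in normalized units let $F=r^D_t-r^D_{\bar t}$. The next lemma shows that a small gap confines a point to the vicinity of the parabola $f=t^2$, whatever the dual residuals of $t$ and $\bar t$ may be.

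**Lemma 4.1** *In normalized units, suppose that $(x,z)\ge0$, $G\le64n$, and*

$$|t-\tfrac12|\le\tfrac14,\qquad\|r^P\|_\infty\le h,\qquad|r_i^D|\le h\ \text{ for all light } i.\tag{4.5}$$

*Then $\|x\|_\infty\le3$. The quantities $\|z\|_1$ and $F$, and the multipliers of all rows other than row $0$, are $O(n)$. Moreover,*

$$t^2-O(h)\le f\le t^2+G+O(N^{-2}).\tag{4.6}$$

*Proof* Adding the two equations with index $j$ gives $2g_j+u_j+\bar u_j\le2+2h$, which bounds $x$. The two factors in the $j$th summand of (4.2) are within $h$ of $u_j$ and $\bar u_j$, and $\psi(g_d)\ge-O(h)$. This proves the lower bound in (4.6).

Let $x'$ be a feasible point with the same value of $t$. By the definition of the residuals,

$$G-z^Tx'=f(x)-f(x')+y^Tr^P+(r^D)^T(x-x').$$

Each row $i$ has its own slack variable $s(i)$, one of $\bar t,u_j,\bar u_j$, and $y_i=r^D_{s(i)}-z_{s(i)}$. The $\bar t$ component of $x-x'$ is $-r_0^P$, so the terms for row $0$ and for $\bar t$ add up to $-z_{\bar t}\,r_0^P$. Bounding the other terms by (4.5), we find

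$$\big|G-z^Tx'-f(x)+f(x')\big|\le h\|z\|_1+O(nh).\tag{4.7}$$

First choose $x'$ with $g_1=\dots=g_d=\frac14$. All its components are at least $\frac14$, so (4.7) gives $(\frac14-h)\|z\|_1\le G+O(1)$. This bounds $z$, and hence the multipliers of the rows other than row $0$. It also bounds $F$, in which the multiplier of row $0$ cancels. Now let $x'$ be the tent point and use $z^Tx'\ge0$ in (4.7). This gives the upper bound in (4.6). □

### 4.2 The lower bound

**Theorem 4.2** *Let $d$ be sufficiently large, and put $\bar\mu=\omega^2/(nN^2)$. Apply a regularized method to $\mathrm{LP}(d,\omega)$ from a primal–dual feasible point satisfying (4.3). Suppose that $\rho_k,\delta_k\le N^{-4}$ for all $k$, and that*

$$\rho_k\ge\Lambda\bar\mu\qquad\text{whenever }\mu_k>\bar\mu.\tag{4.8}$$

*Suppose also that either*

(a) *$\Lambda\ge n^2N^3$, or*

(b) *the method is steady with constant $\theta$, and $\Lambda\ge Cn^3N^2/\theta$.*

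*Then $t_k>\frac14$, and so $\|x_k-x^*\|>\frac14$, for all $k\le c_0N$.*

Condition (4.8) follows from $\rho_k\ge\Lambda\mu_k$. It also permits the regularization to be switched off once $\mu_k\le\bar\mu$.

*Proof* We use normalized units for the variables and residuals. Join consecutive iterates by segments. By (2.3), $G\le64n$ along this path. At its start all inequalities in (4.5) are strict. If they remain strict for $N$ steps there is nothing to prove. Otherwise one of them first becomes an equality during step number $K\le N$. Shorten that step so that it ends at this point. Recursion (2.5) remains valid, and Lemma 4.1 applies along the whole shortened path. We must show that $K\ge c_0N$.

*The residuals stay small.* By (2.5), one step increases the magnitude of a residual component by at most twice its weight in (4.4), times the largest magnitude of the corresponding variable along the path. The light dual residuals and the residuals of the rows other than row $0$ are therefore $O(nN^{-3})$.

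Similarly $r^D_{\bar t}=O(N^{-3}/\omega^2)$. The multiplier $r^D_{\bar t}-z_{\bar t}$ of row $0$ is then $O(N^{-3}/\omega^2+n)$, so the residual of row $0$ is $O(N^{-6}+nN^{-3})$. For large $d$, the residuals that appear in (4.5) are thus strictly below $h$. It follows that $|t_K-\frac12|=\frac14$.

Put $\tau=(t-\bar t)/2$, which is within $h$ of $t-\frac12$, and let $S_k=\max_{j\le k}|\tau_j|$. We have

$$S_0\le\tfrac1{16},\qquad S_K\ge\tfrac14-h.\tag{4.9}$$

*Steps with $\mu_k\le\bar\mu$.* On such a step $G\le2N^{-2}$. Apply the lower bound in (4.6) at the two endpoints and the upper bound at the midpoint. Since $f$ is linear,

$$\tfrac14(t_{k+1}-t_k)^2=\tfrac12(t_k^2+t_{k+1}^2)-\tfrac14(t_k+t_{k+1})^2=O(N^{-2}).$$

Hence $S_{k+1}\le S_k+O(1/N)$.

*Steps with $\rho_k\ge\Lambda\bar\mu$.* Put $\lambda_k=\omega^2/(2\rho_k)$, so that $\lambda_k\le\lambda:=nN^2/\Lambda$. Subtracting the $\bar t$ component of (2.5) from the $t$ component gives

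$$\tau_{k+1}=(1-\alpha_k)\tau_k+\alpha_k\tau(\zeta_k)+\lambda_k\big(F_{k+1}-(1-\alpha_k)F_k\big).\tag{4.10}$$

Since $|\tau(\zeta_k)|\le S_k$ and $F=O(n)$, we obtain $S_{k+1}\le S_k+O(n\lambda)$.

By (4.8), every step is of one of these two kinds. In case (a) we have $n\lambda\le1/N$, so (4.9) yields $K\ge c_0N$.

In case (b), let $J-1$ be the last index below $K$ with $\mu_{J-1}>\bar\mu$. If there is none, all steps are of the first kind and we are done. Steadiness gives $\lambda_0\le\dots\le\lambda_{J-1}\le\lambda$ and

$$T_J\le1+\theta^{-1}\log(64nN^2)=O(n/\theta).$$

Set $\lambda_J:=\lambda_{J-1}$, and put $\eta_k=\tau_k-\lambda_kF_k$ for $k\le J$. Then $\eta_0=\tau_0$, and (4.10) becomes

$$\eta_{k+1}=(1-\alpha_k)\eta_k+\alpha_k\tau(\zeta_k)-(\lambda_{k+1}-\lambda_k)F_{k+1}.$$

Here $|\tau(\zeta_k)|\le\max_{j\le k}|\eta_j|+O(n\lambda)$. Step $k$ therefore increases $\max_j|\eta_j|$ by at most $O(n)(\alpha_k\lambda+\lambda_{k+1}-\lambda_k)$. Summing over $k<J$ gives

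$$S_J\le\tfrac1{16}+O(n^2\lambda/\theta)\le\tfrac18,$$

provided the constant in (b) is large enough. All later steps are of the first kind, so (4.9) again yields $K\ge c_0N$. □

**Corollary 4.3** *Let $\phi:(0,\infty)\to(0,1]$ be nondecreasing, and consider regularized methods with $\phi(\mu_k)\le\rho_k\le1$ and $\delta_k\le1$. Suppose that $\phi(\mu)/\mu$ is not bounded by any power of $\log(1/\mu)$ as $\mu\to0$. Then there is a sequence of LPs, each with a central starting point, on which every such method needs superpolynomially many iterations in the input size to come within distance $\frac14$ of the solution. These LPs have feasible sets of diameter $O(1)$ and constraint matrices of condition number at most $5$.*

*If $\phi(\mu)=\min\{1,\mu^p\}$ with $0\le p<1$, the LPs have $n$ variables and $O(n)$-bit coefficients, and require $2^{\Omega(n)}$ iterations. The constants here depend on $p$.*

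*Proof* Take $\mu_*$ such that $\Lambda_*=\phi(\mu_*)/\mu_*$ is large. Choose the largest $d$ with $N^4\le\Lambda_*$, and a power of two $\omega$ with $\mu_*\le N^4\bar\mu<4\mu_*$. Since $N^4\le1/\mu_*$, we have $\omega\le1/n$. Multiply $A$, $b$ and $c$ in $\mathrm{LP}(d,\omega)$ by $N^4$. The dimension and the coefficient lengths of the resulting LP are $O(\log(1/\mu_*))$.

A run on this LP becomes a run on $\mathrm{LP}(d,\omega)$ when $z_k$, $\mu_k$, $\rho_k$ and $\delta_k$ are divided by $N^4$. That run has $\rho_k,\delta_k\le N^{-4}$, and it satisfies (4.8) with $\Lambda=N^4/4\ge n^2N^3$. Theorem 4.2(a) gives a lower bound of $c_0\Lambda_*^{1/4}$ iterations, and both claims follow. □

For $\rho_k=\delta_k=\mu_k^p$ with $0<p<1$, no rescaling is needed. Theorem 4.2(a) applies directly when $\omega=2^{-jd}$ and the integer $j$ is large enough in terms of $p$.

### 4.3 A matching upper bound for steady methods

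**Proposition 4.4** *Let $\Lambda>0$. Suppose that $(w_0,z_0)$ is a central point of (P)–(D), and that $w_0$ is within a given distance $D$ of a solution $w^*$. Put $\alpha=1/(10\sqrt{n+\Lambda D^2})$. There is a steady regularized method, with $\theta=1$ and $\Lambda\mu_k\le\rho_k=\delta_k\le3\Lambda\mu_k$, for which*

$$\mu_k\le2\mu_0\exp(-\alpha k)\qquad\text{and}\qquad\|r_k\|\le4\Lambda\mu_k\sqrt{D^2+2n/\Lambda}.$$

*Proof* Put $\nu_k=(1-\alpha)^k\mu_0$. Take $\rho_k=\delta_k=2\Lambda\nu_k$, $\zeta_k=w_k$ and $\alpha_k=\alpha$. Complete (2.2) with the equation

$$\alpha(Z_k\Delta x+X_k\Delta z)=\nu_{k+1}e-X_kz_k.$$

By (2.5), $r_k=\rho_k(w_k-w_0)/(1-\alpha)$. We show by induction that $(x_k,z_k)>0$ and $\|X_kz_k-\nu_ke\|\le\nu_k/4$.

If this holds at iteration $k$, then $\frac34\nu_k\le\mu_k\le\frac54\nu_k$. By (2.1), $(w_k-w^*)^T(w_k-w_0)\le n/\Lambda$, and hence $\|w_k-w_0\|^2\le D^2+2n/\Lambda$. This gives the bound on $r_k$. By (2.6) it also gives $\alpha^2\Delta x^T\Delta z\ge-\nu_k/50$.

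Since $\|\nu_{k+1}e-X_kz_k\|\le0.35\nu_k$, inequality (2.7) yields $\alpha^2\sum_i|\Delta x_i\Delta z_i|\le0.11\nu_k\le\nu_{k+1}/4$. Along the step, every product $x_iz_i$ therefore stays in $[0.64\nu_k,1.36\nu_k]$. This proves positivity and (2.3), and completes the induction. □

On $\mathrm{LP}(d,\omega)$ we may take $D=O(1)$. Indeed, in normalized units a primal–dual feasible point satisfies $z^Tx'=G+f(x')-f(x)$ for every feasible $x'$. As in Lemma 4.1, the multipliers at the start and at a solution then have norm $O(n)$, which is $O(n\omega)$ in the original units.

Now let $\Lambda$ be large, choose the largest $d$ allowed by Theorem 4.2(b), and take $\omega$ to be a sufficiently small inverse polynomial in $\Lambda$. For fixed $\theta$, steady methods with $\Lambda\mu_k\le\rho_k=\delta_k\le3\Lambda\mu_k$ need $\Omega(\sqrt\Lambda/\log^{3/2}\Lambda)$ iterations. By Proposition 4.4, one such method gains a digit of accuracy every $O(\sqrt\Lambda)$ iterations.

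## 5 Fixed regularization

We turn to Algorithm 5.1 of [8], in which $\rho$ and $\delta$ are positive constants. Replacing $(x,y,z)$ by $(\sqrt\rho\,x,\sqrt\delta\,y,z/\sqrt\rho)$, and rescaling the data accordingly, maps its runs to runs with $\rho=\delta=1$. We use this normalization throughout, so every result below transfers to all $\rho,\delta>0$.

> **Algorithm 5.1** (Friedlander and Orban [8])
>
> **Step 0.** Choose $0<\gamma<1<\bar\gamma$ and $0<\sigma_{\min}\le\sigma_{\max}<\beta<1$. Choose a starting point with $(x_0,z_0)>0$ that satisfies (5.1).
>
> **Step 1.** Choose any $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$. Solve (2.2) and (2.4) with $\zeta_k=w_k$.
>
> **Step 2.** Let $\alpha_k$ be the largest $\alpha\in(0,1]$ at which the trial point satisfies
> $$\gamma\mu(\alpha)\le x_i(\alpha)z_i(\alpha)\le\bar\gamma\mu(\alpha)\quad(1\le i\le n),\tag{5.1}$$
> $$\mu(\alpha)\le(1-\alpha(1-\beta))\mu_k.\tag{5.2}$$
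> Take the step, and return to Step 1 unless $\mu_{k+1}=0$.

As in the theorems of [8], the stopping tolerance is zero. The original statement carries two auxiliary vectors and two further tests, (4.6b) and (4.6c) there. These tests hold identically when the auxiliary vectors initially make the subproblem feasible, as prescribed in [8, Sect. 6.2]. Positivity of the iterates is automatic while $\mu_{k+1}>0$, because (2.4) gives $\Delta x_i/x_i+\Delta z_i/z_i>-1$.

The *safeguarded* algorithm adds to Step 2 the test

$$\mu(\alpha)\ge(1-\alpha+\alpha\varsigma^2)\mu_k,\qquad\varsigma=\sqrt{\sigma_{\min}/2},\tag{5.3}$$

in the spirit of Zhang [19]. Our upper bounds use (5.3). Our lower bounds hold with or without it.

### 5.1 Preliminaries

Assume that the set $W^*$ of primal–dual solutions $w$ is nonempty. Define $v_k=w_k-r_k$. Then (2.5) reduces to

$$v_{k+1}=(1-\alpha_k)v_k+\alpha_kw_k.\tag{5.4}$$

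Thus $v_k$ follows an inexact relaxed proximal-point iteration of the kind studied by Eckstein and Bertsekas [7], and $T_k$ measures its progress. Put

$$d_k=\operatorname{dist}(v_k,W^*),\qquad E_k=d_k+\frac{4\sqrt{n\mu_k}}{1-\beta}.$$

Call $(w,z)$ *complementary* if $(x,z)\ge0$ and $x^Tz=0$. Let $\kappa$ be the least constant such that

$$\operatorname{dist}(w,W^*)\le\kappa\|r(w,z)\|\tag{5.5}$$

for all complementary points with $\operatorname{dist}(w,W^*)\le E_0$.

This constant is finite. Polyhedral multifunctions are locally upper Lipschitz (Robinson [14]), which gives (5.5) for small residuals. For larger residuals it follows from the bound on the distance. If $\rho=\delta$ before normalization, then $\kappa$ is $\rho$ times the corresponding constant of the original problem.

**Lemma 5.1** *Put $\chi=\kappa/\sqrt{1+\kappa^2}$ and $\vartheta=\min\{1-\chi,(1-\beta)/4\}$. With or without the safeguard, $\operatorname{dist}(w_k,W^*)$ and $\|r_k\|$ are at most $E_k$, and*

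$$d_{k+1}\le(1-\alpha_k)d_k+\alpha_k\big(\chi d_k+\sqrt{n\mu_k}\big),\qquad E_{k+1}\le(1-\vartheta\alpha_k)E_k.\tag{5.6}$$

*Proof* Assume inductively that $E_k\le E_0$. Let $(\bar w,\bar z)$ solve the proximal subproblem centered at $v_k$, so that it is complementary and has residual $\bar w-v_k$. Applying (2.1) to it and to the current iterate gives $\|w_k-\bar w\|^2\le n\mu_k$. Applying (2.1) to it and to the solution nearest $v_k$ gives

$$\operatorname{dist}(\bar w,W^*)^2+\|\bar w-v_k\|^2\le d_k^2.$$

With (5.5) this implies $\operatorname{dist}(\bar w,W^*)\le\chi d_k$. Therefore $\operatorname{dist}(w_k,W^*)\le\chi d_k+\sqrt{n\mu_k}$ and $\|r_k\|\le d_k+\sqrt{n\mu_k}$.

The first inequality in (5.6) now follows from (5.4) and the convexity of the distance function. The second follows from the first, because (5.2) gives $\sqrt{\mu_{k+1}}\le(1-\alpha_k(1-\beta)/2)\sqrt{\mu_k}$. □

### 5.2 Upper bounds

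**Theorem 5.2** *Let (P)–(D) be solvable, let $0<\varepsilon\le\frac12$, and put $B=E_0/\sqrt{n\mu_0}$. The safeguarded algorithm attains $E_k\le\varepsilon E_0$ within*

$$CnB^2\,\varepsilon^{-C(1+\kappa^2)}$$

*iterations. If $\kappa\le\varsigma/2$, then $CnB^2\log(1/\varepsilon)$ iterations suffice.*

*Proof* We bound the steplength as in Kojima et al. [9]. By (2.4), (2.6), (2.7) and (5.1),

$$\Pi:=\sum_i|\Delta x_i\Delta z_i|\le Cn\mu_k+\|r_k\|^2/4.$$

Since $x_i(\alpha)z_i(\alpha)=(1-\alpha)x_iz_i+\alpha\sigma_k\mu_k+\alpha^2\Delta x_i\Delta z_i$, each inequality in (5.1)–(5.3) has slack at least $c_0\alpha\mu_k-C\alpha^2\Pi$. Hence

$$\alpha_k\ge c_0\big/\big(n+E_k^2/\mu_k\big).\tag{5.7}$$

By Lemma 5.1 it suffices to reach $T_k\ge T:=\vartheta^{-1}\log(1/\varepsilon)$, and $\vartheta^{-1}\le C(1+\kappa^2)$. The safeguard and the inequality $1-\alpha+\alpha\varsigma^2\ge\varsigma^{2\alpha}$ give $\mu_k\ge\varsigma^{2T_k}\mu_0$. While $T_k<T$, (5.7) therefore gives $\alpha_k\ge c_0\varsigma^{2T}/(nB^2)$. This proves the first bound.

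Suppose now that $\kappa\le\varsigma/2$, and put $B'=\max\{B,2/\varsigma\}$. If $d_k\le B'\sqrt{n\mu_k}$, then (5.6), (5.3) and the concavity of the square root give

$$d_{k+1}\le B'(1-\alpha_k+\alpha_k\varsigma)\sqrt{n\mu_k}\le B'\sqrt{n\mu_{k+1}}.$$

By induction $E_k^2\le CB^2n\mu_k$ for all $k$. Thus $\alpha_k\ge c_0/(nB^2)$, which proves the second bound. □

### 5.3 The cost of activating a bound

The lower bounds come from one effect. By (5.2), $\mu_k$ decays exponentially in $T_k$, however slowly $v_k$ moves. The iterate can therefore meet a bound at a speed far greater than $\sqrt{\mu_k}$, and the linesearch then stalls.

From now on $n=2$. The subscripts $1$, $2$ and $3$ denote components, and we often omit the iteration index. Put

$$P_i=x_iz_i,\qquad p_i=\Delta x_i/x_i,\qquad q_i=\Delta z_i/z_i,\qquad\ell=\log(z_1/x_1).$$

Since $\gamma\mu\le P_i\le2\mu$, equation (2.4) gives

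$$\sigma_{\min}/2-1\le p_i+q_i\le1/\gamma.\tag{5.8}$$

**Lemma 5.3** *Suppose that $\min\{|p_2|,|q_2|\}\le\sigma_{\min}/4$ at every iteration of Algorithm 5.1, with or without the safeguard. Then $\mu_k$ never vanishes, and there is a constant $L$ with the following property. If $\ell<-L$ at iteration $k'$, if $\ell>L$ at a later iteration $k''$, and if $|p_1|\ge\Gamma$ at every intermediate iteration with $|\ell|\le L$, then $k''-k'\ge c_0\Gamma$.*

*Proof* For $n=2$, condition (5.1) is equivalent to $P_1\ge gP_2$ and $P_2\ge gP_1$, for a constant $g\in(0,1)$. The hypothesis and (5.8) give $|p_2q_2|\le C$. They also show that $1+\alpha p_2$ and $1+\alpha q_2$ are at least $\sigma_{\min}/4$ for $\alpha\in[0,1]$.

One step therefore reduces $P_2$, and hence $P_1$, by at most a constant factor. In particular $\mu$ stays positive. The numbers $1+\alpha_kp_1$ and $1+\alpha_kq_1$ are positive, their sum is at most $2+1/\gamma$, and their product is bounded below. So one step changes $\ell$ by at most a constant $L_0$. Put $L=3L_0$.

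We may assume that $\Gamma$ exceeds any given constant. Consider an iteration with $|p_1|\ge\Gamma$. By (5.8), $p_1q_1\le-p_1^2/2$. Thus $P_1p_1q_1\le-\gamma\mu p_1^2/2$, whereas $|P_2p_2q_2|\le C\mu$. Recall that

$$P_i(\alpha)=(1-\alpha)P_i+\alpha\sigma\mu+\alpha^2P_ip_iq_i.$$

If the safeguard is in force, (5.3) gives at once

$$\alpha_k\le C/p_1^2.\tag{5.9}$$

Suppose that it is not in force. Positivity gives $\alpha_k\le2/|p_1|<1$, so one of the tests in Step 2 is active at $\alpha_k$. Because $P_1p_1q_1$ dominates the quadratic terms, both (5.2) and $P_2(\alpha)\ge gP_1(\alpha)$ hold strictly on $(0,1]$. The new iterate therefore satisfies $P_1=gP_2$. If again $|p_1|\ge\Gamma$ there, the next step obeys

$$0\le P_1(\alpha)-gP_2(\alpha)\le\alpha\mu-c_0\alpha^2\mu p_1^2.$$

In both versions, then, (5.9) holds whenever $|p_1|\ge\Gamma$ at iterations $k-1$ and $k$. Such a step changes $\ell$ by $O(1/\Gamma)$.

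Between $k'$ and $k''$ there is a run of consecutive iterates in $[-L,L]$ that enters from below and leaves above. Its second member has $\ell\le-L_0$. Every step from that member on changes $\ell$ by $O(1/\Gamma)$, so the run has at least $c_0\Gamma$ members. □

Note that $x_1$ and $z_1$ are both $O(\sqrt\mu)$ whenever $|\ell|\le L$.

### 5.4 Lower bounds

For small $a>0$, consider the strongly convex QP

$$\underset{x\ge0}{\text{minimize}}\quad\tfrac92x_1^2+\tfrac12a^2(x_2-1)^2\quad\text{subject to}\quad ax_1+ax_2=a.\tag{5.10}$$

Its unique primal–dual solution is $x^*=(0,1)$, $y^*=0$, $z^*=0$.

**Theorem 5.4** *Let $a$ be sufficiently small. Apply Algorithm 5.1, with or without the safeguard, to (5.10). Start from any strictly feasible primal–dual point that satisfies (5.1) and has $x_1\le a^2$. Then $\kappa\le C/a$ and $B\le C$. For every choice of the $\sigma_k$ and all $k\ge1$,*

$$\|w_k-w^*\|\ge\tfrac12k^{-Ca^2}\|w_0-w^*\|\qquad\text{and}\qquad\sum_{j<k}\alpha_j\le\max\{20/a,\ C\log k\}.$$

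*Proof* The pair $(x_2,y)$ will spiral slowly toward the solution, and the bound on $x_1$ will become active once in each turn.

*The starting point.* Let $\xi\le a^2$ be the initial value of $x_1$. Feasibility gives $z_1=(9+a^2)\xi+z_2$ and $ay=-a^2\xi-z_2$. With (5.1), this shows that $\mu_0$ is of exact order $\xi^2$ and that $y=O(a\xi)$. Hence $\|w_0-w^*\|\le\frac32\xi$, $E_0=O(\xi)$ and $B\le C$.

By Lemma 5.1, $x_2\ge\frac12$ at all iterations, and so $z_2\le4\mu$. Inequality (2.7) gives $\Delta x^T\Delta z\le C\mu$, and then (2.6) gives

$$\|\Delta w\|\le\|r\|+C\sqrt\mu.\tag{5.11}$$

Thus $p_2=O(\xi)$, and Lemma 5.3 applies.

*The error bound.* A complementary point within distance $E_0$ of $w^*$ has $z_2=0$. Since $x_1z_1=0$, its three residual equations give

$$9x_1\le\|r\|+a|y|,\qquad a|y|\le\|r\|+a^2|x_2-1|,\qquad|x_2-1|\le\|r\|/a+x_1.$$

Together these imply $\kappa\le C/a$.

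*The spiral.* Introduce the complex numbers $U=(x_2-1)+\mathrm iy$ and $V=(v_2-1)+\mathrm iv_3$. The identity $r=w-v$ reads

$$10x_1-ay-z_1=v_1,\qquad(1+\mathrm ia)U=V-a^2\operatorname{Re}U+z_2-\mathrm iax_1.\tag{5.12}$$

Put $\theta=(1-\beta)/2$ and $\nu_k=\xi\prod_{j<k}(1-\theta\alpha_j)$. By (5.2), $\sqrt{\mu_k}\le C_1\nu_k$ for a fixed constant $C_1\ge1$. In particular $z_2=O(a^2\nu)$. We claim that at every iteration

$$0\le v_1\le\tfrac14a|V|+10C_1\nu.\tag{5.13}$$

This holds initially. Assume that it holds at iteration $k$. Multiplying the first equation of (5.12) by $x_1$ and solving the quadratic gives $x_1\le(v_1+a|U|)/10+\sqrt\mu$. The second equation then gives $|U|\le(1+O(a^2))|V|+O(a\nu)$. It follows that

$$x_1\le\tfrac17a|V|+3C_1\nu,\qquad U=(1-\mathrm ia)V+O(a^2|V|+a\nu).\tag{5.14}$$

By (5.4),

$$V_{k+1}=(1-\mathrm ia\alpha_k)V_k+\alpha_k\,O(a^2|V_k|+a\nu_k).\tag{5.15}$$

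Also by (5.4), the next value of $v_1$ is nonnegative and at most

$$(1-\tfrac37\alpha_k)\,\tfrac14a|V_k|+(1-\tfrac7{10}\alpha_k)\,10C_1\nu_k.$$

From (5.15) we have $|V_{k+1}|\ge(1-C_2a^2\alpha_k)|V_k|-C_2a\alpha_k\nu_k$ for a fixed constant $C_2$. Since $\theta<\frac12$, these two bounds give (5.13) at iteration $k+1$ when $a$ is small. The claim is proved.

The same lower bound on $|V_{k+1}|$ shows that $Y_k=|V_k|-2C_2a\nu_k/\theta$ satisfies $Y_{k+1}\ge(1-C_2a^2\alpha_k)Y_k$. Hence $|V_k|\ge0.9\,\xi\exp(-Ca^2T_k)$. Since $\nu_k\le\xi\exp(-\theta T_k)$, (5.14) now gives

$$\|w_k-w^*\|\ge|U_k|\ge0.8\,\xi\exp(-Ca^2T_k).\tag{5.16}$$

For $T_k\ge1/a$ we also have

$$\nu_k\le\exp(-\theta T_k/2)\,|V_k|\le a^3|V_k|.\tag{5.17}$$

From then on, by (5.15), step $k$ decreases $\arg V$ by $a\alpha_k(1+O(a))$.

*The cost of one turn.* Fix $k$ with $T:=T_k\ge20/a$. Over the iterations $j\le k$ with $T_j\ge T-10/a$, the argument of $V$ decreases by $10-O(a)$, in increments of at most $2a$. Since $10>3\pi$, there are indices $k'<k''$ among them between which it decreases from $\pi/2+O(a)$ to $-\pi/2+O(a)$, modulo $2\pi$.

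At $k'$ we have $y\ge|V|/2$, so (5.12) gives $x_1\ge a|V|/20$. At $k''$ we have $y\le-|V|/2$, so (5.12), (5.13) and (5.17) give $z_1\ge a|V|/5$. At both iterations $x_1z_1=O(a^6|V|^2)$. Hence $\ell<-L$ at $k'$ and $\ell>L$ at $k''$.

Consider an intermediate iteration with $|\ell|\le L$. There $x_1$ and $z_1$ are $O(\sqrt\mu)=O(a^3|V|)$. By (5.12) and (5.13), $|y|\le(\frac14+O(a^2))|V|$. Thus $|\operatorname{Im}V|\le|V|/3$, and on this half-turn it follows that $\operatorname{Re}V\ge|V|/2$.

By (5.13) and (5.14), $\|r\|=O(a|V|)$, so (5.11) gives $\|\Delta w\|=O(a|V|)$. The last row of (2.2) therefore yields

$$\Delta y=\operatorname{Im}(U-V)-a(\Delta x_1+\Delta x_2)=-a\operatorname{Re}V+O(a^2|V|).$$

Substitute $\Delta z_1=z_1(p_1+q_1)-(z_1/x_1)\Delta x_1$ in the first row of (2.2), and use $v_1\ge0$:

$$(10+z_1/x_1)\Delta x_1=x_1-v_1+a\Delta y+z_1(p_1+q_1)\le-\tfrac14a^2|V|.$$

Since $T_j\ge T/2$ on these iterations, (5.17) gives

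$$|p_1|\ge c_0a^2|V|/\sqrt\mu\ge c_0a^2\exp(\theta T/4).$$

Lemma 5.3 now gives $k\ge c_0a^2\exp(\theta T/4)\ge\exp(\theta T/8)$, where the last inequality uses $T\ge20/a$ and the smallness of $a$. This is the asserted bound on $T_k$. Inserting it in (5.16) gives $\|w_k-w^*\|\ge\frac34\xi k^{-Ca^2}$, which completes the proof. □

The theorem has three consequences.

First, reducing the error by a factor $\varepsilon\le\frac14$ takes at least $\varepsilon^{-c_0/a^2}$ iterations, while $\kappa\le C/a$. The exponent in Theorem 5.2 is therefore of the right order. By comparison, the proof of Lemma 5.1 shows that the exact proximal-point method needs only $O(a^{-2}\log(1/\varepsilon))$ subproblems.

Second, $\liminf_k\alpha_k=0$ on a fixed problem whose iterates and residuals are bounded. The steplength hypothesis of [8, Corollary 5.7] thus fails for every choice of the centering parameters.

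Third, take $a=2^{-j}$ and the central starting point with $x_1=a^2$, for which $z_2=(9+a^2)a^4/(1-2a^2)$. The input has $O(j)$ bits, yet dividing the error by four takes $\exp(c_04^j)$ iterations.

Doubly exponential behavior also occurs on an LP with no equality constraints.

**Proposition 5.5** *Let $a>0$ be sufficiently small. Apply Algorithm 5.1, with or without the safeguard, to the problem of minimizing $ax_1+x_2$ over $x\ge0$, from the central point $x=(1,a)$, $z=(a,1)$. If $x_k^Tz_k\le a/8$ and $\|r_k\|\le a/2$, then $k\ge\exp(c_0/a)$.*

*Proof* Here $r=z-c=x-v$ and $\Delta z=\Delta x-r$. By (5.8),

$$(x_i+z_i)p_i=r_i+z_i(p_i+q_i)=r_i+O(z_i).\tag{5.18}$$

If $0\le v_2\le4a$, then $z_2\ge\frac12$, and so $x_2\le4\mu\le4a$. By (5.4) and induction these bounds hold at all iterations. It follows from (5.18) that $\Delta x_2$ and $\Delta z_2$ are $O(a)$. Hence $q_2=O(a)$, and Lemma 5.3 applies.

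Since $r_1=z_1-a\ge-a$, (5.4) gives $x_1\ge1-a(T_k+1)$. While $T_k\le1/(4a)$ we therefore have $x_1\ge\frac12$ and $z_1\le2x^Tz$, so the two tolerances cannot both be met.

Suppose that they are met at iteration $k''$, and let $k'<k''$ be the last index with $T_{k'}\le1/(4a)$. From $k'$ on we have $\mu\le\exp(-c_0/a)$. Thus $\ell<-L$ at $k'$, where $x_1\ge\frac12$, and $\ell>L$ at $k''$, where $z_1\ge a/2$. At intermediate iterations with $|\ell|\le L$, (5.18) gives $|p_1|\ge c_0a/\sqrt\mu$. Lemma 5.3 completes the proof. □

## 6 Looking ahead

Both kinds of lower bound arise when $\mu$ is small compared with $\rho$ times the square of the distance still to be traveled. The proximal term holds the iterate back while the barrier weakens, and the iterate must then make its remaining active-set changes close to the boundary. This suggests choosing the centering parameter with reference to $\|r^D\|^2/\rho+\|r^P\|^2/\delta$, which is available at every iteration. Corollary 4.3 shows that no such rule can restore polynomial complexity within Definition 2.1 while $\rho\ge\mu^p$. It might still remove the much worse behavior of Sect. 5.4.

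Our results have limits. Definition 2.1 excludes unequal primal and dual steplengths, extrapolated centers, and iterative refinement against the unregularized matrix. The bounds of Sect. 5.4 use the neighborhood (5.1), and we do not claim them for the fraction-to-the-boundary rule of the implementation in [8]. For methods that are not steady, we have placed the cost of $\rho\approx\Lambda\mu$ only between $\Lambda^{1/3}$ and $\Lambda^{1/2}$, up to logarithmic factors. The true exponent is open.
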